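# On Where to Replicate: Sampling Designs That Remove the Need for Spatial Random Effects in Multilevel Areal Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a covariate is constant within areas, increasing a common within-area sample size does not in general make spatial and nonspatial multilevel models agree. We ask whether a suitable unequal allocation can take the place of the spatial random effects, and at what cost in precision. We show that it can, at no cost. Under the Leroux prior, the allocation that minimizes the posterior variance turns the posterior mean into an unweighted comparison of two groups that do not depend on the budget. For a binary exposure, the allocation has a closed form and the posterior mean is the raw difference in means. This last property holds exactly for priors whose contrast precision is a graph Laplacian. When the covariance parameters are unknown, a two-stage design asymptotically attains the best variance available to any design and estimator that knows them. This holds on all bounded-degree planar maps, uniformly up to the intrinsic limit, and can fail without planarity.

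## 1. Introduction

Many exposures, such as a local ordinance or the underlying geology, take one value per area, while outcomes are recorded on individuals. Such data are commonly analysed with conditional autoregressive (CAR) random effects (Besag et al. 1991, Leroux et al. 2000). Investigators who collect their own data also decide how many individuals to sample in each area.

Lin and Warren (2026) derived the common within-area sample size beyond which CAR and independent random effects give nearly the same conditional variance for a regression coefficient. For an area-level covariate their threshold is infinite, and they conclude that the spatial model cannot be dispensed with. Their criterion concerns how many observations are collected. We ask whether choosing *where* to collect them changes the conclusion.

The closest tools come from optimal design. Optimal sample sizes are proportional to the absolute estimation weights (Elfving 1952), a relation that Watson et al. (2023) solve iteratively for mixed models. Sagnol and Pauwels (2019) connect such problems to squared $\ell_1$ penalties. Duan et al. (2011) show that lasso paths are monotone when the inverse Gram matrix is diagonally dominant, and our nesting result is a design counterpart of theirs. Dette et al. (2013, 2016) construct designs on an interval, with known covariance, under which ordinary or signed least squares can approach the best linear estimator.

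A separate literature examines spatial estimators for a given sample. Woodward et al. (2025) describe their implied weights, and Huang (2026) relates the intrinsic CAR estimator to differences between neighbours. Comparing adjacent areas is also an established way to reduce confounding (Dube et al. 2010). Here there is no confounding, and the sample is ours to choose.

We make three contributions. First, we show on every map and at every budget that the optimal allocation reduces the spatial posterior mean to a contrast between two fixed groups, with a closed-form solution for binary exposures. Second, we characterize the priors for which the raw difference in means is optimal and the optimal allocations are nested. Third, we treat unknown covariance parameters. We find the maximin allocation when there is no pilot, prove that a small pilot gives full asymptotic efficiency on planar maps, and show that this fails on some nonplanar maps. The longer proofs are in the appendices.

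## 2. Multilevel model with an area-level covariate

Consider a connected map with $n\ge3$ areas and graph Laplacian $L$. Area $i$ has covariate value $x_i$, where $x$ is not constant, and contributes $m_i\geq0$ observations
$$Y_{ij}=\beta_0+\beta_1x_i+\theta_i+\varepsilon_{ij},\qquad \varepsilon_{ij}\overset{\rm iid}{\sim}\mathcal N(0,\sigma^2).\tag{1}$$
The random effects are independent of the errors and follow the Leroux prior $\theta\sim\mathcal N_n(0,\tau^2\{\rho L+(1-\rho)I\}^{-1})$. The budget is $N=\sum_im_i$. We treat the $m_i$ as real numbers until Section 3.4.

The intercept absorbs the average random effect. Let $\Pi=I-\mathbf 1\mathbf 1^\top/n$, and define the *contrast precision* $K$ as the Moore–Penrose inverse of $\operatorname{Cov}(\Pi\theta)$. For the Leroux prior,
$$K=\zeta L+\alpha\Pi,\qquad \zeta=\rho/\tau^2,\quad \alpha=(1-\rho)/\tau^2 .\tag{2}$$
This form includes the intrinsic CAR prior, $\rho=1$.

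We also consider other centred Gaussian priors, always assuming that the null space of $K$ is spanned by $\mathbf 1$. We call $K$ *Laplacian* if $K_{ij}\le0$ for $i\ne j$, as in (2). In that case $(Kh)_i=\sum_j|K_{ij}|(h_i-h_j)$, and the nonzero entries of $K$ define a connected graph.

For $w\perp\mathbf 1$, write $\|w\|_*^2=w^\top K^+w=\operatorname{Var}(w^\top\theta)$. Let $\mathcal W=\{w:\mathbf 1^\top w=0,\ x^\top w=1\}$, and let $\bar Y$ be the vector of area means. Under flat priors on $\beta_0$ and $\beta_1$, and given the covariance parameters, the posterior of $\beta_1$ is normal with variance
$$V(m)=\min_{w\in\mathcal W}\Big\{\|w\|_*^2+\sigma^2\sum_i w_i^2/m_i\Big\},\tag{3}$$
where $0/0=0$. Its mean is the generalized least-squares estimate $w^\top\bar Y$ at the minimizing $w$. We call this distribution the *spatial posterior*.

## 3. Where to replicate

### 3.1. The optimal allocation

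We begin with a reduction of Elfving's type, which is not new. Put $\nu=\sigma^2/N$. By Cauchy–Schwarz, $\sum_iw_i^2/m_i\ge\|w\|_1^2/N$, with equality only when $m_i\propto|w_i|$. Hence
$$V^*=V^*(K,\nu):=\min_mV(m)=\min_{w\in\mathcal W}F(w),\qquad F(w)=\|w\|_*^2+\nu\|w\|_1^2 .\tag{4}$$
The minimizer $w^*$ is unique, and so is the optimal allocation $m_i^*=N|w_i^*|/\|w^*\|_1$. Since the second term of $F$ is convex,
$$F(w)-V^*\ge\|w-w^*\|_*^2\qquad(w\in\mathcal W).\tag{5}$$

Because $\mathbf 1^\top w^*=0$, the areas with positive and with negative weight each receive $N/2$ observations. Therefore
$$w^{*\top}\bar Y=\frac{\bar Y_+-\bar Y_-}{\bar x_+-\bar x_-},\tag{6}$$
where the bars are plain averages over the individuals in the two groups. This is Wald's (1940) *two-group contrast*. So far, the groups could depend on the prior and the budget in a complicated way.

A vector $w\in\mathcal W$ minimizes $F$ if and only if
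$$K^+w+\nu\|w\|_1z=\mu x+c\mathbf 1\tag{7}$$
for some scalars $\mu,c$ and some subgradient $z$ of $\|\cdot\|_1$ at $w$. Multiplying by $w^\top$ gives $\mu=V^*$. Setting $g=w/\mu$, $t=\nu\|g\|_1$ and $h=x-tz$, we obtain
$$g=Kh,\qquad \|x-h\|_\infty\le t,\qquad h_i=x_i-t\operatorname{sign}(g_i)\ \text{ whenever }g_i\neq0 .\tag{8}$$
Conversely, suppose $(h,g)$ solves (8) at a level $t>0$ with $g\ne0$. Then $g^\top x=h^\top Kh+t\|g\|_1>0$, and $g/g^\top x$ satisfies (7) with $\nu=t/\|g\|_1$. It thus gives the optimal allocation
$$m_i^*=\sigma^2|g_i|/t\qquad\text{for the budget }N=\sigma^2\|g\|_1/t .\tag{9}$$

Finally, for any $h$ we have $1=w^{*\top}h+w^{*\top}(x-h)\le\|w^*\|_*(h^\top Kh)^{1/2}+\|w^*\|_1\|x-h\|_\infty$. Another application of Cauchy–Schwarz gives
$$1/V^*=\min_h\{h^\top Kh+\nu^{-1}\|x-h\|_\infty^2\},\tag{10}$$
with equality at the solution of (8). The following statement, proved in Appendix A, shows that $V^*$ is the appropriate benchmark.

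**Proposition 1 (Benchmark).** *Suppose $N$ observations are collected by any sequential rule, and the covariance parameters are known. Then every estimator satisfies $\sup_{\beta_0,\beta_1}\mathrm E(\hat\beta_1-\beta_1)^2\ge V^*$.*

### 3.2. Allocation under CAR priors

Let $K$ be Laplacian, and let $(h,g)$ and $(h',g')$ solve (8) at levels $0\le t\le t'$. We claim that
$$g'_j>0\ \Rightarrow\ g_j\ge g_j',\qquad g'_j<0\ \Rightarrow\ g_j\le g'_j .\tag{11}$$
Put $d=h-h'$. If $d$ is constant, then $g=g'$. Otherwise, by connectedness, some maximizer $i$ of $d$ has $g_i-g_i'=(Kd)_i>0$, so either $g_i>0$ or $g'_i<0$. In the first case $d_i=x_i-t-h_i'\le t'-t$. In the second, $d_i=h_i-x_i-t'\le0$. Thus $\max_id_i\le t'-t$.

If $g_j'>0$, then $d_j=h_j-x_j+t'\ge t'-t$. So $j$ maximizes $d$, and $g_j-g_j'=(Kd)_j\ge0$. Reversing all signs gives the other half of (11).

At level zero, (8) is solved by $h=x$ and $g=r:=Kx$. By (11), every nonzero optimal weight therefore has the sign of $r_i$. For positive levels, (9) and (11) show that any two optimal allocations are ordered coordinatewise.

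Now let $x$ be binary. Then $r_i\ge0$ in exposed areas and $r_i\le0$ in unexposed areas, so $w=r/x^\top Kx$ has $\|w\|_1=2$. This is the least possible value, since every $w\in\mathcal W$ satisfies $1=w^\top(x-\tfrac12\mathbf 1)\le\|w\|_1/2$. By Cauchy–Schwarz, the same vector minimizes $\|w\|_*^2$ on $\mathcal W$, with value $1/x^\top Kx$. It therefore minimizes both terms of $F$ at once.

**Theorem 1 (Optimal allocation under CAR priors).** *Let $K$ be Laplacian, and put $G_\pm=\{i:\pm(Kx)_i>0\}$.*

*(a) For every budget, the optimal allocation places $N/2$ observations in each of $G_+$ and $G_-$. The spatial posterior mean is then the two-group contrast (6) between them.*

*(b) Each $m_i^*$ is nondecreasing in $N$.*

*(c) If $x$ is binary, then $m_i^*\propto|(Kx)_i|$ for every budget, and the spatial posterior mean is the mean outcome of the exposed individuals minus that of the unexposed. Under the Leroux prior,*
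$$m_i^*\propto\rho\,b_i+(1-\rho)\frac{n_{1-x_i}}{n},\qquad V^*=\frac{\tau^2}{\rho B+(1-\rho)n_0n_1/n}+\frac{4\sigma^2}{N}.\tag{12}$$
*Here $n_0$ and $n_1$ count the unexposed and exposed areas, $b_i$ counts the neighbours of area $i$ with the other exposure, and $B=\sum_ib_i/2$.*

Under the Leroux prior, $G_+$ consists of the areas whose covariate exceeds a weighted average of the neighbouring values and the map-wide mean. Part (b) means that an optimal study can always be enlarged to an optimal study with a greater budget.

The allocation in (12) involves neither variance parameter. Under the intrinsic prior it involves no unknown parameter at all. The marginal posterior of $\beta_1$ is then symmetric about the raw difference in means, whatever proper priors are placed on $\tau^2$ and $\sigma^2$.

Independent random effects generally cannot play the role of the two-group contrast. For binary $x$, the model with $\theta_i\overset{\rm iid}\sim\mathcal N(0,\tau_{ns}^2)$ uses weights $|w_i|=c/(\tau^2_{ns}+\sigma^2/m_i)$, with $c$ constant in each exposure arm. Let $\bar w_i$ be the largest absolute weight in the arm of area $i$. Then $c\ge\tau^2_{ns}\bar w_i$, so the true variance of this estimator is at least
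$$\|w\|_*^2+\tau_{ns}^2\sum_i|w_i|(\bar w_i-|w_i|).$$
Fix $\tau_{ns}^2>0$, and suppose the nonzero $|r_i|$ are not all equal within some arm. By compactness, this bound stays away from $1/x^\top Kx$ over all allocations and all budgets. In contrast, $V^*\to1/x^\top Kx$ as $N\to\infty$.

### 3.3. Priors for which design suffices

The hypothesis of Theorem 1 cannot be weakened, as we prove in Appendix A.

**Theorem 2 (Characterization).** *The following are equivalent.*

*(i) $K$ is Laplacian.*

*(ii) For every nonconstant binary $x$ and every budget, the spatial posterior mean at the optimal allocation is the raw difference in means.*

*(iii) For every nonconstant $x$, each $m_i^*$ is nondecreasing in the budget.*

The Besag–York–Mollié (BYM) prior adds independent effects to an intrinsic CAR effect, so that $K^+=K_0^++c\Pi$ with $K_0$ Laplacian and $c>0$. Then $K=c^{-1}\{I-(I+cK_0)^{-1}\}$. The inverse of the M-matrix $I+cK_0$ is entrywise nonnegative, so $K$ is Laplacian. The intrinsic simultaneous autoregression $K=L^2$ fails the condition whenever two nonadjacent areas share a neighbour.

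### 3.4. Integer sample sizes

Rounding errors that accumulate over a region can be costly when the random effects are smooth. We therefore round along the map. List the areas in depth-first order along a spanning tree. Within each of $G_+$ and $G_-$, round the running totals of $m^*$ to the nearest integer, and take successive differences as the sample sizes. Appendix B proves the following bound.

**Proposition 2 (Rounding).** *Under the Leroux prior, let $N$ be even and suppose $\eta=4n\tau^2/(N\sigma^2)<1$. The two-group contrast at the rounded allocation is unbiased. Its weights $\tilde w$ belong to $\mathcal W$, and its variance is $F(\tilde w)\le V^*/(1-\eta)$.*

The bound does not depend on $\rho$, on the covariate, or on the shape of the map.

## 4. Illustration on a lattice

Consider an $\ell\times\ell$ lattice with $\ell$ even, whose left half is exposed. Let $\rho=1$, $\bar m=N/n$ and $q=\bar m\tau^2/\sigma^2$. The optimal allocation samples only the two columns along the border, and (12) gives $V^*=(\tau^2/\ell)\{1+4/(q\ell)\}$.

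Under balanced replication, the independent-effects estimator is the raw difference in means. Its weights induce a flow of $2\min(j,\ell-j)/\ell^2$ across the $j$th edge of each row. Summing the squared flows gives the variance $\tau^2\{(\ell^2+2)/(3\ell^2)+4/(q\ell^2)\}$.

The balanced spatial posterior has precision $\min_h\{h^\top Lh+q\|x-h\|^2\}/\tau^2$, which separates by rows. Each half-row is a resistor ladder, with conductance at most the positive root of $u=q+u/(1+u)$. The posterior variance is therefore at least $(\tau^2/\ell)(1+2/u)=(\tau^2/\ell)\sqrt{1+4/q}$.

**Table 1.** Variance divided by $\tau^2$, from these formulas, for $\ell=50$ and $\tau^2/\sigma^2=0.05$.

| $\bar m$ | Balanced, independent effects | Balanced, spatial model | Optimal, raw difference |
|---|---|---|---|
| 2 | 0.350 | ≥ 0.128 | 0.036 |
| 10 | 0.337 | ≥ 0.060 | 0.023 |
| 100 | 0.334 | ≥ 0.026 | 0.020 |

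Balanced replication does little for the nonspatial estimator. Reallocating the same observations makes the raw difference more precise than the spatial analysis of the balanced sample.

## 5. Design with unknown covariance parameters

### 5.1. Allocation without pilot data

For a binary exposure, we first seek the allocation that maximizes the worst-case efficiency of the raw difference in means. Efficiency is $V^*$ divided by the estimator's variance, and the worst case is over $\rho$, $\tau^2$ and $\sigma^2$.

If the raw difference has weights $w$, its efficiency tends to $1/(\|w\|_*^2\,x^\top Kx)$ as $\sigma^2\to0$. When the two arms have equal size, it never falls below this limit. Now $1/\|w\|_*^2=\min\{h^\top Kh:w^\top h=1\}$ is concave in $\rho$, while $x^\top Kx$ is affine in $\rho$. The worst case therefore occurs at $\rho=0$ or $\rho=1$, and we must minimize
$$\max\Big\{\frac{n_0n_1}{n}\|w\|^2,\ B\,w^\top L^+w\Big\}=\max_{0\le\pi\le1}w^\top K_\pi^+w,\qquad K_\pi^+=\pi\frac{n_0n_1}{n}\Pi+(1-\pi)BL^+ .$$
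The form on the right is strictly convex and coercive in $w\in\mathcal W$ and affine in $\pi$, so it has a saddle point. There, $w=K_\pi x/x^\top K_\pi x$ and $\pi$ minimizes $x^\top K_\pi x$. Since $K_\pi$ is a BYM contrast precision, it is Laplacian. Theorem 1(c) then shows that these weights are those of a raw difference with equal arms.

**Proposition 3 (Maximin allocation).** *Let $x$ be binary, and let $\pi\in[0,1]$ minimize $x^\top K_\pi x$. The allocation $m_i\propto|(K_\pi x)_i|$ maximizes the worst-case efficiency of the raw difference in means over all Leroux models. The guaranteed efficiency is $x^\top K_\pi x$.*

### 5.2. Two-stage design

A pilot can remove this loss. The difficulty lies near the intrinsic limit. There, $\alpha$ may be comparable to the smallest positive eigenvalues of $L$, and only a few spatial contrasts carry information about it.

In the first stage, collect $m_0\ge2$ observations in every area. Let $\tilde\sigma^2$ be the pooled within-area variance, and put $\tilde s=\tilde\sigma^2/m_0$. Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ be the eigenvalues of $L$, with orthonormal eigenvectors $\mathbf u_i$. Define $y_i=\mathbf u_i^\top\bar Y$ and $a_i=\mathbf u_i^\top x$, and set
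$$R(I)=\frac1{|I|-1}\min_b\sum_{i\in I}(y_i-ba_i)^2,\qquad R_j=R(\{2,\dots,j\}).$$
We estimate $\alpha$ from the smoothest contrasts:
$$J=\min\{n,\ 3+\lfloor(n/R_3)^{1/2}\rfloor\},\qquad\tilde\alpha=1/(R_J-\tilde s).$$
With $H=\{i:\lambda_i\ge1/2\}$, choose $\tilde\zeta\geq0$ to bring $|H|^{-1}\sum_{i\in H}(\tilde\alpha+\tilde\zeta\lambda_i)^{-1}$ closest to $R(H)-\tilde s$.

We then apply Le Cam's discretization device (van der Vaart 1998, Section 5.7). Round $\tilde\zeta$ and $\log\tilde\sigma^2$ down to multiples of $1/\log n$. Round $n\tilde\alpha$ down to the set $\{0\}\cup\{e^{\sqrt j}:j=0,1,\dots\}$. Denote the resulting parameters by $\hat\zeta$, $\hat\sigma^2$ and $\hat\alpha$. Finally, reset $\hat\alpha$ to zero if
$$n\hat\alpha\le T:=V^*(L,\hat\sigma^2/N)^{-1/2}.$$

In the second stage, let $N'$ be the largest even integer not exceeding $N-nm_0$. Allocate $N'$ new observations optimally for $\hat K=\hat\zeta L+\hat\alpha\Pi$ and $\hat\sigma^2$, rounding as in Section 3.4. Let $\hat\beta_1$ be their two-group contrast, and put $\hat V=V^*(\hat K,\hat\sigma^2/N')$. If any step is undefined or gives a negative $\tilde\alpha$, an arbitrary default may be used. For a binary exposure, $\hat\beta_1$ is a raw difference in means, and $\hat V$ has the closed form in (12).

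**Theorem 3 (Efficiency on planar maps).** *Consider connected planar maps with $n\to\infty$ and at most $\Delta$ neighbours per area, and nonconstant covariates $x\in[0,1]^n$. Fix $\tau^2$. Let $\rho\in[0,1]$ vary arbitrarily with $n$, and let $\sigma^2$ vary while remaining bounded away from zero. Suppose that*
$$nm_0=o(N),\qquad\sigma^2/m_0\le n^{1/6},\qquad V^*\to0 .$$
*Then $\hat V/V^*\to1$ in probability, and $(\hat\beta_1-\beta_1)/\hat V^{1/2}$ converges in distribution to $\mathcal N(0,1)$.*

The proof is in Appendix C. Here $V^*$ is computed from the true parameters and the whole budget, including the pilot. The two stages share the same random effects. By Proposition 1, the condition $V^*\to0$ is necessary for any procedure to have vanishing maximum risk.

The theorem covers settings in which the gain over balanced replication is unbounded. One example is the lattice of Section 4 with $\sigma^2=n^{1/8}$, $\bar m\asymp\log n$ and $m_0=2$.

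Planarity guarantees enough smooth contrasts to estimate $\alpha$ whenever its value matters. Appendix D shows that it cannot simply be dropped. Call a procedure *equivariant* if adding $c_0+c_1x_i$ to the outcomes leaves its sampling decisions unchanged and adds $c_1$ to its estimate. The procedure above is equivariant.

**Proposition 4 (Failure without planarity).** *There are maps of maximum degree four, binary covariates, and two sequences of values of $\rho$ that satisfy every assumption of Theorem 3 except planarity. For these, no equivariant procedure satisfies $(\hat\beta_1-\beta_1)/\sqrt{V^*}\to\mathcal N(0,1)$ along both sequences.*

## 6. Discussion

For an area-level covariate, the work done by spatial random effects can be moved from the analysis to the design. The allocation that accomplishes this is also the most precise one. Spatial dependence must still be considered, since it determines the allocation and enters the standard error, but the estimate itself is a comparison of two sample means.

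The results assume one covariate, a constant effect, equal sampling costs, and the freedom to leave areas unsampled. If effects vary across areas, a design concentrated near borders targets the effect near borders. Such a design also serves prediction poorly. Adjustment covariates, caps on the $m_i$ and non-Gaussian outcomes remain to be studied. Theorem 3 is asymptotic, and its pilot estimators were chosen to make the proof transparent. We have not assessed their small-sample performance.

## References

Besag J, York J, Mollié A (1991) Bayesian image restoration, with two applications in spatial statistics. *Ann. Inst. Statist. Math.* 43:1–20.

Dette H, Pepelyshev A, Zhigljavsky A (2013) Optimal design for linear models with correlated observations. *Ann. Statist.* 41:143–176.

Dette H, Pepelyshev A, Zhigljavsky A (2016) Optimal designs in regression with correlated errors. *Ann. Statist.* 44:113–152.

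Duan J, Soussen C, Brie D, Idier J, Wang Y-P (2011) A sufficient condition on monotonic increase of the number of nonzero entry in the optimizer of $\ell$-1 norm penalized least-square problem. arXiv:1104.3792.

Dube A, Lester TW, Reich M (2010) Minimum wage effects across state borders: Estimates using contiguous counties. *Rev. Econom. Statist.* 92:945–964.

Elfving G (1952) Optimum allocation in linear regression theory. *Ann. Math. Statist.* 23:255–262.

Huang X (2026) The spatial confounding endgame: Resolution, roughness, and the limits of effect estimation. arXiv:2611.38577.

Kelner JA, Lee JR, Price GN, Teng S-H (2011) Metric uniformization and spectral bounds for graphs. *Geom. Funct. Anal.* 21:1117–1143.

Leroux BG, Lei X, Breslow N (2000) Estimation of disease rates in small areas: A new mixed model for spatial dependence. *Statistical Models in Epidemiology, the Environment, and Clinical Trials* (Springer), 179–191.

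Lin S, Warren JL (2026) On the need for spatial random effects in Bayesian regression models for multilevel areal data. arXiv:2605.09673.

Sagnol G, Pauwels E (2019) An unexpected connection between Bayes A-optimal designs and the group lasso. *Statist. Papers* 60:565–584.

van der Vaart AW (1998) *Asymptotic Statistics* (Cambridge University Press).

Wald A (1940) The fitting of straight lines if both variables are subject to error. *Ann. Math. Statist.* 11:284–300.

Watson SI, Girling A, Hemming K (2023) Optimal study designs for cluster randomised trials: An overview of methods and results. arXiv:2303.07953.

Woodward SM, Dominici F, Zubizarreta JR (2025) Understanding spatial regression models from a weighting perspective in an observational study of Superfund remediation. arXiv:2508.19572.

## Appendix A. The benchmark and the characterization

**Proof of Proposition 1.** Give $(\beta_0,\beta_1)$ the prior $\mathcal N_2(0,MI)$. A sequential sampling rule does not alter the likelihood. The posterior variance of $\beta_1$ is therefore a deterministic function $V_M(m)$ of the realized allocation, and the Bayes risk is at least $\min_mV_M(m)$. There are finitely many integer allocations, and for each of them $V_M(m)\to V(m)\ge V^*$ as $M\to\infty$. The maximum risk is at least the Bayes risk for every $M$. ∎

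**Proof of Theorem 2.** Theorem 1 shows that (i) implies (ii) and (iii).

Assume (ii), and take $x=e_j$, the indicator of area $j$. Then $w_i^*\le0$ for all $i\ne j$ and all budgets. With $w^\infty=Kx/x^\top Kx$, we have
$$\|w^*-w^\infty\|_*^2=\|w^*\|_*^2-\|w^\infty\|_*^2\le\nu\|w^\infty\|_1^2 .$$
Letting $N\to\infty$ gives $K_{ij}\le0$, which is (i).

Finally, suppose $K_{ij}>0$ for some $i\neq j$. We show that (iii) fails. Set $z_l=-1$ if $l\ne i$ and $K_{il}>0$, and $z_l=1$ otherwise. Row $i$ of $K$ sums to zero, so $a:=-(Kz)_i>0$, and some $l\neq i$ has $z_l=1$. We can therefore choose $p\perp\mathbf 1$ with $p_i=0$ and $z_lp_l>0$ for all $l\ne i$.

For small $\delta>0$, put
$$p^\delta=p-\delta(e_i-e_j),\qquad x=K^+p^\delta,\qquad h=x-tz,\qquad g=p^\delta-tKz .$$
Then $g_i=ta-\delta$. At both $t=\delta/a$ and $t=2\delta/a$, we have $g_i\ge0$ and $z_lg_l>0$ for $l\ne i$, so (8) holds. By (9), the budget is $\sigma^2(z^\top p^\delta/t-z^\top Kz)$, which is larger at $t=\delta/a$. Yet $m_i^*=0$ at that level, whereas $m_i^*=\sigma^2a/2$ at the other. ∎

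## Appendix B. Rounding along a spanning tree

**Proof of Proposition 2.** Let $\tilde m$ be the rounded allocation. Its entries are nonnegative integers, they vanish wherever $m^*$ does, and they total $N/2$ in each group. Put $z=\operatorname{sign}(w^*)$ and $f_i=z_i(\tilde m_i-m_i^*)$. Then $\mathbf 1^\top f=z^\top f=0$ and $|f_i|\le1$, and every initial partial sum of $f$ is at most one in absolute value.

Each subtree is an interval in depth-first order, so the sum of $f$ over a subtree is at most two in absolute value. Summation by parts along the tree gives $(f^\top h)^2\le4n\,h^\top Lh$ for all $h$. Also $(f^\top h)^2\le n\,h^\top\Pi h$. Averaging these bounds with weights $\rho$ and $1-\rho$ gives $(f^\top h)^2\le4n\tau^2h^\top Kh$. Thus $\|f\|_*^2\le4n\tau^2$.

On the vectors orthogonal to $\mathbf 1$ and supported within the support of $w^*$, define
$$\langle v,v'\rangle=v^\top K^+v'+\nu(z^\top v)(z^\top v').$$
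By (7), $\langle w^*,v\rangle=V^*x^\top v$. Let $d=f\|w^*\|_1/N$ and $v=w^*+d$, so that $v_i\propto z_i\tilde m_i$. Since $V^*\ge\nu\|w^*\|_1^2$,
$$\langle d,d\rangle=\|d\|_*^2\le4n\tau^2\|w^*\|_1^2/N^2\le\eta V^*=\eta\langle w^*,w^*\rangle .$$
The angle $\varphi$ between $v$ and $w^*$ is therefore acute, with $\sin^2\varphi\le\eta$. In particular, $x^\top v>0$. The two-group contrast has weights $\tilde w=v/x^\top v\in\mathcal W$. Because $\tilde m_i\propto|\tilde w_i|$, its variance is
$$F(\tilde w)=\frac{\langle v,v\rangle}{(x^\top v)^2}=\frac{V^*}{\cos^2\varphi}\le\frac{V^*}{1-\eta}.\qquad∎$$

## Appendix C. Efficiency of the two-stage design

Throughout, $c$ and $C$ are positive constants that do not depend on $n$. We use a theorem of Kelner et al. (2011, Theorem 1.2): every planar graph on $n$ vertices with maximum degree $\Delta$ satisfies $\lambda_j\le C_0\Delta j/n$ for all $j$, where $C_0$ is absolute. Since $\lambda_n\le2\Delta$ and $\alpha+\zeta=1/\tau^2$, we also have $L\preceq CK$.

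Write $A=n\alpha$ and $s=\sigma^2/m_0$. By passing to subsequences, we may assume that $A$ and $AV^*$ converge in $[0,\infty]$.

### C.1. Accuracy of the pilot estimates

The errors $\xi_i=y_i-\beta_1a_i$, $i\ge2$, are independent centred normal variables with variances $\omega_i=(\alpha+\zeta\lambda_i)^{-1}+s$. We have
$$(|I|-1)R(I)=\sum_{i\in I}\xi_i^2-\chi_I^2,\tag{C.1}$$
where $\chi_I$ is the projection of $(\xi_i)_{i\in I}$ on the direction of $(a_i)_{i\in I}$, or zero if that vector vanishes. Thus $\chi_I$ is centred normal with variance at most $\max_{i\in I}\omega_i$. In particular, $R_3=O_p(\omega_2)$ and $1/R_3=O_p(1/\omega_3)$. Also $\tilde\sigma^2/\sigma^2=1+O_p(n^{-1/2})$, so $\tilde s-s=O_p(n^{-1/3})$.

*Suppose $A\to\infty$.* Let $\omega=1/\alpha+s$. Since $\alpha\le C$ and $s\le n^{1/6}$, we have $1\le\alpha\omega\le CA^{1/6}$. The eigenvalue bound gives
$$0\le\alpha(\omega-\omega_i)\le Ci/A .$$
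Hence $J$ has the exact order in probability of $J_0=(n/\omega)^{1/2}$, and $cA^{5/12}\le J_0\le A^{1/2}$.

Fix $M>1$, and apply (C.1) over the range $J_0/M\le j\le MJ_0$. Kolmogorov's maximal inequality bounds the centred sums of squares by $O_p(\omega J_0^{1/2})$. A union bound gives $\chi_I^2=O_p(\omega\log J_0)$. Uniformly over this range,
$$\alpha(R_j-\omega)=O_p(\alpha\omega J_0^{-1/2})+O(J_0/A)=O_p(A^{-1/24}),$$
because $\alpha\omega J_0^{-1/2}=(\alpha\omega)^{5/4}A^{-1/4}$. Since $M$ is arbitrary,
$$\tilde\alpha/\alpha=1+O_p(A^{-1/24}).\tag{C.2}$$

*Suppose $A$ is bounded.* Then $\omega_3\ge cn$, so $J=O_p(1)$. As $R_J\ge R_3/(J-2)$ and $\tilde s=O_p(n^{1/6})$, the estimate $\tilde\alpha$ is positive with probability tending to one, and
$$n\tilde\alpha=O_p(1).\tag{C.3}$$

In both cases $\tilde\alpha-\alpha=O_p(n^{-1/24})$. To treat $\tilde\zeta$, note that $\sum_i\lambda_i\ge n$ and $\lambda_n\le2\Delta$ imply $|H|\ge n/(4\Delta)$. On $H$ we have $\omega_i\le Cn^{1/6}$, so (C.1) gives
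$$R(H)-\tilde s=\Phi(\alpha,\zeta)+O_p(n^{-1/3}),\qquad\Phi(\alpha,\zeta)=|H|^{-1}\sum_{i\in H}(\alpha+\zeta\lambda_i)^{-1}.$$
The function $\Phi$ is decreasing in $\zeta$. In a neighbourhood of the true parameters of fixed radius, its gradient is bounded and $\partial_\zeta\Phi\le-c$. Hence $\tilde\zeta-\zeta=O_p(n^{-1/24})$.

### C.2. The effect of setting $\alpha$ to zero

Suppose $AV^*\to0$. Taking $h=x$ in (10) gives $1/V^*\le Cn$, so $\alpha\to0$ and $\zeta\to1/\tau^2$. Let $V_0=V^*(\zeta L,\nu)$.

A minimizer of (10) for $\zeta L$ may be truncated to $[0,1]^n$, since truncation increases neither term. The truncated vector has $\alpha h^\top\Pi h\le A$. Using it in (10) for $K$ gives
$$1/V_0\le1/V^*\le1/V_0+A,\qquad\text{and hence}\qquad V_0/V^*\to1.\tag{C.4}$$

Next let $T_0=V^*(L,\nu)^{-1/2}$, so that $T/T_0\to1$ in probability. Because $L\preceq CK$, we always have $T_0\le C/\sqrt{V^*}=o(1/V^*)$. There are three cases.

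- If $A$ is bounded, then $AV^*\to0$, and (C.4) gives $T_0\to\infty$. By (C.3), $\hat\alpha=0$ with probability tending to one.
- If $A\to\infty$ and $\lim AV^*>0$, then $T_0=o(A)$. By (C.2), the reset occurs with probability tending to zero.
- If $A\to\infty$ and $AV^*\to0$, either outcome may occur.

The errors of $\tilde\zeta$ and $\log\tilde\sigma^2$ are $o_p(1/\log n)$. When $A\to\infty$, the relative error in (C.2) is $o_p(1/\log A)$, while the relative grid spacing near $A$ is of order $1/\log A$. Each rounded estimate therefore takes one of at most two deterministic values, with probability tending to one.

Allowing for the reset, $(\hat\alpha,\hat\zeta,\hat\sigma^2)$ lies, with probability tending to one, in a deterministic list of at most twelve triples $(\alpha',\zeta',\sigma'^2)$. Every triple satisfies $\sigma'^2/\sigma^2\to1$ and $\zeta'-\zeta\to0$, together with
$$\text{either}\quad\alpha'/\alpha\to1,\qquad\text{or}\quad\alpha'=0\ \text{ and }\ AV^*\to0 .\tag{C.5}$$

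### C.3. Proof of Theorem 3

Fix one triple on the list. Let $K'$, $F'$ and $V'$ be its contrast precision, objective function and minimum for the budget $N'$. Note that $N'/N\to1$.

In the first case of (C.5), the bound $L\preceq CK$ shows that $K'$ lies between $(1-o(1))K$ and $(1+o(1))K$. In the second case, the same holds with $\zeta L$ in place of $K$, and (C.4) applies. In both cases,
$$V'/V^*\to1,\qquad F\le(1+o(1))F'\ \text{ on }\mathcal W .$$

Since $N/n\to\infty$, $\sigma^2\ge c$ and $\alpha'+\zeta'\to1/\tau^2$, Proposition 2 applies to this triple with $\eta\to0$. The rounded weights therefore satisfy $F(\tilde w)/V^*\to1$. By (5),
$$\|\tilde w-w^*\|_*^2=o(V^*),\qquad\text{and so}\qquad\nu\|\tilde w\|_1^2=\nu\|w^*\|_1^2+o(V^*).$$

The list is deterministic and of bounded length. Hence $(\tilde w-w^*)^\top\theta=o_p(\sqrt{V^*})$ simultaneously for all its members, including the one selected by the pilot. Given $\theta$ and the pilot, the second-stage errors contribute a centred normal variable with variance $\sigma^2\|\tilde w\|_1^2/N'$. Thus
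$$\hat\beta_1-\beta_1=w^{*\top}\theta+\sqrt\nu\,\|w^*\|_1Z+o_p(\sqrt{V^*}),$$
where $Z$ is standard normal and independent of $\theta$. The first two terms sum to an $\mathcal N(0,V^*)$ variable. Finally, $\hat V$ equals one of the $V'$ with probability tending to one, so $\hat V/V^*\to1$ in probability. ∎

## Appendix D. A nonplanar counterexample

**Proof of Proposition 4.** Take two copies of a 3-regular expander on $n/2$ vertices, with Laplacian spectral gap at least a constant $\gamma>0$. Join them by $B=\lfloor\sqrt n\rfloor$ disjoint edges, and let $x$ indicate one copy. Set $\tau^2=\sigma^2=1$, $N=n^2$ and $m_0=2$. Consider $\rho^{(0)}=1$ and $\rho^{(1)}=1-B/n$. By (12), $V^*\sim1/x^\top Kx\asymp1/B$ in both cases.

Adding edges cannot decrease the eigenvalues, so $\lambda_3\ge\gamma$. To bound $\lambda_2$, write $f\perp\mathbf 1$ as $b(2x-\mathbf 1)+f_0$, where $f_0$ is centred in each copy. Then $\|f_0\|^2\le f^\top Lf/\gamma$. Summing over the joining edges gives $4b^2B\le2f^\top Lf+4\|f_0\|^2$. Hence $\|f\|^2\le C(n/B)f^\top Lf$, and $\lambda_2\ge cB/n$.

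The ratios of corresponding eigenvalues of the two contrast precisions are $1+(B/n)(1/\lambda_i-1)$. They are bounded away from zero and infinity, and their squared deviations from one have a bounded sum. The two laws of $\Pi\theta$ thus have bounded Kullback–Leibler divergences in both directions, so they are mutually contiguous.

Under either model, put $w=Kx/x^\top Kx$. Equivariance gives $\hat\beta_1-\beta_1=w^\top\theta+D$. Here $D$ depends only on $\Pi\theta-(w^\top\theta)\Pi x$, the observation errors and any external randomization. All of these are independent of $w^\top\theta\sim\mathcal N(0,1/x^\top Kx)$. If $(\hat\beta_1-\beta_1)/\sqrt{V^*}\to\mathcal N(0,1)$, then factoring characteristic functions gives $D=o_p(B^{-1/2})$.

Suppose this holds under both models, whose weights are $w^{(0)}$ and $w^{(1)}$. Contiguity then gives $(w^{(0)}-w^{(1)})^\top\theta=o_p(B^{-1/2})$ under $\rho^{(0)}$. However, on the $2B$ border areas, $|w_i^{(0)}|=1/B$ and $|w_i^{(1)}|\sim4/(5B)$. Since $\lambda_n\le8$, this normal variable has variance at least $\|w^{(0)}-w^{(1)}\|^2/8\ge c/B$, a contradiction. ∎
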